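\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[mathscr]{eucal}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Mup}{\overline{\mathbb{M}}}
\newcommand{\Mlo}{\underline{\mathbb{M}}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
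\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large How much independence does the strong law of large numbers for deviation means need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60F15, 60G50, 26E60.}
\footnote{\textit{Key words and phrases\/}: deviation mean, Bajraktarevi\'c mean, strong law of large numbers, $k$-wise independence, Erickson's test.}}

\begin{abstract}
Barczy and P\'ales proved that, under an integrability condition, pairwise independence is enough for the strong law of large numbers for deviation means. We show that without integrability the exact requirement is five-wise independence. For every deviation and every distribution, the deviation means of a $5$-wise independent sample have the same upper and lower limits as those of an independent sample. This is false for $4$-wise independence, already for the geometric mean of the arithmetic and harmonic means. For each $k\geq2$ we find a necessary and sufficient condition for the strong law to hold for all $k$-wise independent samples. Three different series tests appear: one for $k=2$, one for $k\in\{3,4\}$ and one for $k\geq5$. The same tests settle the corresponding problem for sums with undefined mean. In particular, the Kesten--Erickson theorem holds under $k$-wise independence if and only if $k\geq5$.
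\end{abstract}

\section{Introduction}\label{sec_intro}

Etemadi \cite{Ete} showed that Kolmogorov's strong law needs only pairwise independence: the arithmetic means of pairwise independent copies of an integrable random variable converge almost surely to its expectation. Barczy and P\'ales \cite{BarPal} carried this over to the deviation means of Dar\'oczy \cite{Dar}. This class contains the quasi-arithmetic and Bajraktarevi\'c means, and its members are M-estimators in the sense of Huber \cite{Hub}.

There is a difference between the two situations. Arithmetic means of independent copies have a finite limit only in the integrable case. A deviation mean can converge although none of the expectations involved exists, because heavy observations on one side may outweigh heavy observations on the other. We ask whether pairwise independence is still as good as independence in that case, and, if it is not, how much independence is needed.

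We write $\NN$ for the set of positive integers, $x^+:=\max(x,0)$ and $x^-:=\max(-x,0)$. The relation $f\asymp g$ means that $f/g$ is eventually bounded between two positive constants. Limits are taken in $[-\infty,\infty]$. A random variable is called centred if it is integrable and has mean zero. Throughout, $I\subset\RR$ is an interval with more than one point.

\begin{Def}[Deviation mean]
A deviation is a function $D:I^2\to\RR$ that vanishes on the diagonal and is continuous and strictly decreasing in its second variable. For $x_1,\ldots,x_n\in I$, the deviation mean $\mathscr{M}_n^D(x_1,\ldots,x_n)$ is the only zero of $I\ni t\mapsto\sum_{l=1}^nD(x_l,t)$.
\end{Def}

All deviations below are assumed to be Borel measurable in the first variable, which makes $\mathscr{M}_n^D$ Borel measurable \cite[Lemma 2.2]{BarPal}. Bajraktarevi\'c means correspond to $D(x,t)=p(x)(f(x)-f(t))$, with $p$ positive and $f$ continuous and strictly increasing.

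\begin{Def}[$k$-sequence]
Let $k\geq2$ be an integer. A $k$-sequence for a random variable $\xi$ is a sequence $(\xi_n)_{n\in\NN}$, on some probability space, whose terms are distributed as $\xi$ and any $k$ of whose terms are independent.
\end{Def}

We start from the following two results.

\begin{Thm}[{Barczy and P\'ales \cite[Theorem 3.1]{BarPal}}]\label{Thm_BP}
Let $D$ be a deviation, let $\xi$ take values in $I$, and let $t_0$ be an interior point of $I$. Suppose that $D(\xi,t)$ is integrable for all $t$ near $t_0$ and that $\EE(D(\xi,t_0))=0$. Then $\mathscr{M}_n^D(\xi_1,\ldots,\xi_n)\to t_0$ almost surely for every $2$-sequence for $\xi$.
\end{Thm}

\begin{Thm}[{Kesten \cite{Kes}, Erickson \cite{Eri}}]\label{Thm_KE}
Let $S_n$ be the sum of the first $n$ terms of a sequence of independent copies of $X$, where $\EE(X^+)=\EE(X^-)=\infty$. If
\begin{equation}\label{Erickson}
 \int_{(0,\infty)}\frac{x}{\EE(\min(X^-,x))}\,\PP(X\in\dd x)<\infty,
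\end{equation}
then $S_n/n\to-\infty$ almost surely. Otherwise $\limsup_{n\to\infty}S_n/n=\infty$ almost surely.
\end{Thm}

We introduce three series $J_2(X)$, $J_3(X)=J_4(X)$ and $J_5(X)=J_6(X)=\cdots$, the last of which converges exactly when \eqref{Erickson} holds. For $\EE(X^-)=\infty$ we prove that the sums of every $k$-sequence for $X$ drift to $-\infty$ if and only if $J_k(X)<\infty$. No regularity of the tails is assumed. Applying these tests to $\pm D(\xi,t)$, we determine the extreme values of the upper and lower limits of $\mathscr{M}_n^D(\xi_1,\ldots,\xi_n)$ over all $k$-sequences for $\xi$.

The three tests are different. For instance, there are a weighted arithmetic mean and a distribution for which the means of every $5$-sequence converge to $0$, while the largest possible upper limit is $1$ for $3$- and $4$-sequences and $2$ for $2$-sequences (Example \ref{Ex_three}). Moreover, $4$-wise independence can fail under any moment condition weaker than integrability (Example \ref{Ex_Gini}(iii)).

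The strong laws for pairwise independent variables without a mean that we know of are of another kind. Kruglov \cite{Kru} extended Feller's theorem \cite{Fel}, which compares $|S_n|$ with a deterministic sequence, to pairwise independence. Kozlov and Veretennikov \cite{KozVer} allow a small part of the summands to have no expectation. Neither result compares the positive terms of a sum with its negative terms. Benjamini, Kozma and Romik \cite{BenKozRom} studied walks with $k$-wise independent steps $\pm1$. To our knowledge, Theorem \ref{Thm_KE} has not been examined under limited independence.

The closest earlier work is in the theory of hashing, where the grouping $\{2\}$, $\{3,4\}$, $\{5,6,\ldots\}$ is known. Pagh, Pagh and Ru\v zi\'c \cite{PagPagRuz} and P\u atra\c scu and Thorup \cite{PatTho} showed that the worst expected search time in linear probing has order $\sqrt n$, $\ln n$ and $1$ in these three cases. Knudsen and St\"ockel \cite{KnuSto} found the same factors for the probability that a specified one among $n$ uniform variables is the smallest. We borrow three ideas from these papers: to condition on one variable and apply a moment bound to the rest, to obtain $k$-wise independence by matching moments of a count, and to correlate one variable with a gap left by the others. Their results concern one distinguished member of a finite family. An exact almost sure criterion requires gaps on infinitely many overlapping scales within a single sequence, produced without losing more than a constant factor in probability. This is the purpose of the two constructions in Section \ref{sec_sharp}.

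Section \ref{sec_def} defines the tests and the upper and lower deviation means of a random variable. Section \ref{sec_sums} proves that the tests are sufficient, and Section \ref{sec_sharp} that they are necessary. The strong law for deviation means is in Section \ref{sec_SLLN}, and Section \ref{sec_ex} contains the examples. Four auxiliary lemmas are proved in the appendix. Apart from textbook facts, the proofs for sums use only Etemadi's theorem; Theorem \ref{Thm_KE} is not used.

\section{Upper and lower deviation means of a random variable}\label{sec_def}

Let $X$ be a real random variable with $\EE(X^-)=\infty$. Put $\rho:=\PP(X<0)$, and let $d\in\NN$ be the least integer with $2^{-d}<\rho$. The function
\[
 \psi(x):=\EE(\min(X^-/x,1)),\qquad x>0,
\]
is continuous and nonincreasing, has limits $\rho$ at $0$ and $0$ at $\infty$, and is strictly decreasing where it is less than $\rho$. So for every integer $j\geq d$ there is a unique $b_j>0$ with
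\[
 \psi(b_j)=2^{-j}.
\]
One may think of $b_j$ as the typical size of a sum of about $2^j$ independent copies of $X^-$. Since $b_j\uparrow\infty$, we have
\begin{equation}\label{mu}
 \mu_j:=2^{-j}b_j=\EE(\min(X^-,b_j))\uparrow\infty,
 \qquad\text{and in particular}\qquad b_{j+1}\geq2b_j.
\end{equation}

\begin{Def}\label{Def_J}
For integers $j\geq d$ and $i\geq0$ let $\delta_{j,i}:=2^j\PP(X>2^ib_j)$. Define
\begin{align*}
 J_2(X)&:=\sum_{j\geq d}\sum_{i\geq0}2^{-i}\bone_{\{\delta_{j,i}>4^{-i}\}},\\
 J_3(X):=J_4(X)&:=\sum_{j\geq d}\sum_{i\geq0}\min(2^{-i},\delta_{j,i}),\\
 J_k(X)&:=\sum_{j\geq d}\delta_{j,0},\qquad k\geq5.
\end{align*}
\end{Def}

In each series the terms with a fixed $j$ have a finite sum, so finitely many values of $j$ never affect convergence. For $x>0$, the inequality $x>b_j$ is equivalent to $1/\psi(x)>2^j$. As $1/\psi$ is the integrand in \eqref{Erickson}, that condition is equivalent to $J_5(X)<\infty$.

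\begin{Lem}\label{Lem_scale}
For $\lambda>0$, let $J_k^\lambda(X)$ be defined as $J_k(X)$, with $\delta_{j,i}^\lambda:=2^j\PP(X>\lambda2^ib_j)$ in place of $\delta_{j,i}$. Then $J_k^\lambda(X)<\infty$ if and only if $J_k(X)<\infty$.
\end{Lem}

\noindent{\bf Proof.}
The series are nonincreasing in $\lambda$, so it suffices to pass from $\lambda$ to $\lambda/2$. For $j\geq d+2$, the inequality $b_j\geq4b_{j-2}$ gives
\[
 \delta_{j,i}^{\lambda/2}\leq4\delta_{j-2,i+1}^\lambda\leq4\delta_{j-2,i}^\lambda.
\]
This settles $k\geq3$. It also shows that $\delta_{j,i}^{\lambda/2}>4^{-i}$ implies $\delta_{j-2,i+1}^\lambda>4^{-(i+1)}$, which settles $k=2$.
\proofend

\begin{Def}
A real random variable $X$ is called $k$-negative if either $X$ is integrable and $\EE(X)<0$, or $\EE(X^-)=\infty$ and $J_k(X)<\infty$. For a deviation $D$ and a random variable $\xi$ with values in $I$, the upper and lower deviation means of order $k$ are
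\begin{align*}
 \Mup_k^D(\xi)&:=\inf\{t\in I: D(\xi,t)\text{ is $k$-negative}\},\\
 \Mlo_k^D(\xi)&:=\sup\{t\in I: -D(\xi,t)\text{ is $k$-negative}\},
\end{align*}
where $\inf\emptyset:=\sup I$ and $\sup\emptyset:=\inf I$.
\end{Def}

These quantities exist for all $D$ and $\xi$. They are the same for $k=3$ and $k=4$, and they do not depend on $k$ for $k\geq5$.

\section{Drift criteria for sums}\label{sec_sums}

Given a sequence $(X_n)_{n\in\NN}$, we write
\[
 U_n:=\sum_{l=1}^nX_l^+,\qquad V_n:=\sum_{l=1}^nX_l^-,\qquad S_n:=U_n-V_n.
\]
If it is a $2$-sequence for $X$ and $\EE(X^-)=\infty$, then Etemadi's theorem, applied to truncations, gives $V_n/n\to\infty$ almost surely. Hence the assertions on $S_n/n$ in this section and the next follow from those on $U_n/V_n$.

\begin{Thm}\label{Thm_suff}
Let $\EE(X^-)=\infty$, let $k\geq2$, and let $(X_n)_{n\in\NN}$ be a $k$-sequence for $X$.
\begin{enumerate}[(i)]
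\item If $J_k(X)<\infty$, then $U_n/V_n\to0$ and $S_n/n\to-\infty$ almost surely.
\item If $J_5(X)=\infty$, then $\limsup_{n\to\infty}U_n/V_n=\limsup_{n\to\infty}S_n/n=\infty$ almost surely.
\end{enumerate}
In particular, Theorem \ref{Thm_KE} holds for every $5$-sequence.
\end{Thm}

\noindent{\bf Proof.}
(i). Since $U_n$ and $V_n$ are nondecreasing, it is enough to fix $\vare\in(0,1)$ and prove that almost surely
\begin{equation}\label{goal}
 U_{2^{m+1}}\leq4\vare V_{2^m}\qquad\text{for all large $m$.}
\end{equation}
For $j\geq d$ and $i\geq0$ consider the event
\[
 B_{j,i}:=\bigg\{\sum_{l\leq2^{i+j}}\min(X_l^-/b_j,1)<2^{i-1}\bigg\}.
\]
The summands lie in $[0,1]$ and have mean $2^{-j}$. So the sum has mean $2^i$ and variance at most $2^i$, and
\begin{equation}\label{B}
 \PP(B_{j,i})\leq4\cdot2^{-i},\qquad V_{2^{i+j}}\geq2^{i-1}b_j\quad\text{outside $B_{j,i}$.}
\end{equation}

\emph{The case $k=2$.} With $m=i+j$, the hypothesis reads
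\[
 \sum_{m\geq d}\sum_{j=d}^m2^{j-m}\bone_{\{2^m\PP(X>2^m\mu_j)>2^{j-m}\}}<\infty.
\]
Let $j'(m)$ be the least $j\geq d$ with $2^m\PP(X>2^m\mu_j)\leq2^{j-m}$. There is an $m_0$ such that $j'(m)\leq m$ for $m\geq m_0$, since the $m$th inner sum is at least $1$ when $j'(m)>m$. For $m\geq m_0$, either $j'(m)=d$ or the inner sum is at least $2^{j'(m)-1-m}$. Thus $\sum_m2^{j'(m)-m}<\infty$. Put
\[
 j(m):=\max\big(\lfloor m/2\rfloor,j'(m_0),\ldots,j'(m)\big),\qquad c_m:=2^m\mu_{j(m)},\qquad m\geq m_0.
\]
Then $d\leq j(m)\leq m$, $j(m)\uparrow\infty$, and
\[
 \sum_{m\geq m_0}2^{j(m)-m}\leq\sum_{m\geq m_0}2^{-m/2}+\sum_{r\geq m_0}\sum_{m\geq r}2^{j'(r)-m}<\infty.
\]
By \eqref{B} and the Borel--Cantelli lemma, almost surely $V_{2^m}\geq c_m/2$ for all large $m$.

Further, $2^{-m}c_m\uparrow\infty$, and $2^m\PP(X>c_m)\leq2^{j'(m)-m}$ is summable. By the terms with $i=0$ in Lemma \ref{Lem_trunc}, almost surely $\sum_{l\leq2^{m+1}}\min(X_l^+,c_m)\leq\vare c_m$ for all large $m$. As $\vare<1$, no summand is then truncated, so $U_{2^{m+1}}\leq\vare c_m$. This proves \eqref{goal}.

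\emph{The case $k\geq3$.} Let $a:=1$ if $k\in\{3,4\}$ and $a:=2$ if $k\geq5$. Below, $C$ denotes constants that depend only on $\vare$. We first show that
\begin{equation}\label{Bcond}
 \PP(B_{j,i}\mid X_r)\leq C2^{-ai},\qquad r\in\NN.
\end{equation}
Let $\Delta$ be the sum of the variables $\min(X_l^-/b_j,1)-2^{-j}$ over $l\leq2^{i+j}$, $l\ne r$. On $B_{j,i}$ we have $|\Delta|+1\geq2^{i-1}$. Since $k\geq2a+1$, expanding the power shows that $\EE(\Delta^{2a}\mid X_r)$ has the same value as for independent variables. This value is at most $2^i$ if $a=1$, and at most $2^i+3\cdot4^i$ if $a=2$. Markov's inequality gives \eqref{Bcond}. We set $B_{j,-1}:=\Omega$, the sure event. The probability bounds in \eqref{B} and \eqref{Bcond} then hold for $i=-1$ too.

Now split the positive terms at the level $b_j$:
\begin{align*}
 F_{j,i}&:=\bigg\{\sum_{l\leq2^{i+j+1}}\min(X_l^+,b_j)>\vare2^ib_j\bigg\},\\
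 G_{j,i}&:=\bigg\{\sum_{l\leq2^{i+j+1}}(X_l-b_j)^+>\vare2^ib_j\bigg\}.
\end{align*}
The hypothesis implies $\sum_j\delta_{j,0}<\infty$. By Lemma \ref{Lem_trunc} with $c_j=b_j$, there is a $j_1\geq d$ such that $\sum_{j\geq j_1}\sum_{i\geq0}\PP(F_{j,i})<\infty$. For the other events we use
\[
 \bone_{G_{j,i}}\leq\frac{1}{\vare2^ib_j}\sum_{r\leq2^{i+j+1}}\min\big((X_r-b_j)^+,2^ib_j\big)
\]
and
\[
 \EE\big(\min((X-b_j)^+,2^ib_j)\big)\leq\int_{b_j}^{2^{i+1}b_j}\PP(X>x)\,\dd x\leq2^{-j}b_j\sum_{h=0}^i2^h\delta_{j,h}.
\]
Multiply the first inequality by the indicator of $B_{j+1,i-1}$, take expectations, and apply \eqref{Bcond} to each term. Together with \eqref{B}, this gives
\begin{equation}\label{BG}
 \PP(B_{j+1,i-1}\cap G_{j,i})\leq C\min\bigg(2^{-i},\;2^{-ai}\sum_{h=0}^i2^h\delta_{j,h}\bigg).
\end{equation}
If $a=1$, the sum of these minima over $i\geq0$ is at most
\[
 \sum_{h\geq0}\sum_{i\geq h}2^{-i}\min(1,2^h\delta_{j,h})=2\sum_{h\geq0}\min(2^{-h},\delta_{j,h}).
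\]
If $a=2$, it is at most $\sum_{i\geq0}4^{-i}2^{i+1}\delta_{j,0}=4\delta_{j,0}$. In both cases the probabilities in \eqref{BG} have total sum at most $CJ_k(X)$.

So, almost surely, only finitely many of the events $B_{j_1,i}$, $F_{j,i}$ and $B_{j+1,i-1}\cap G_{j,i}$, where $j\geq j_1$ and $i\geq0$, occur. Fix such an outcome and a large $m$. Let $j$ be the largest integer in $[j_1,m]$ for which $B_{j,m-j}$ does not occur, and put $i:=m-j$. Then $B_{j+1,i-1}$ occurs. Since $i+j=m$ is large, neither $F_{j,i}$ nor $G_{j,i}$ occurs. Hence, by \eqref{B},
\[
 U_{2^{m+1}}\leq2\vare2^ib_j\leq4\vare V_{2^m},
\]
which is \eqref{goal}.

(ii). Fix $\lambda>0$ and an integer $h\geq d$. For $j\in\NN$ and $2^{j-1}<n\leq2^j$ let
\[
 E_n:=\{X_n>\lambda b_{j+h}\},\qquad E_n':=E_n\cap\{V_{n-1}<b_{j+h}\}.
\]
The events $E_n$ are pairwise independent, and $\sum_n\PP(E_n)=\infty$ by Lemma \ref{Lem_scale}. Pairwise independence also yields
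\[
 \PP(E_n\setminus E_n')\leq\sum_{l<n}\EE\big(\bone_{E_n}\min(X_l^-/b_{j+h},1)\big)\leq2^{-h}\PP(E_n).
\]
By Lemma \ref{Lem_BC}, infinitely many $E_n'$ occur with probability at least $1-2^{-h}$. On $E_n'$ we have $U_n>\lambda V_{n-1}=\lambda V_n$. Let $h\to\infty$ and then $\lambda\to\infty$.
\proofend

\section{Sharpness of the drift criteria}\label{sec_sharp}

The next theorem shows that none of the tests can be weakened, for any distribution.

\begin{Thm}\label{Thm_nec}
Let $\EE(X^-)=\infty$, $k\geq2$ and $J_k(X)=\infty$. Then there is a $k$-sequence for $X$ such that $\limsup_{n\to\infty}U_n/V_n=\limsup_{n\to\infty}S_n/n=\infty$ almost surely.
\end{Thm}

\noindent{\bf Proof.}
If $J_5(X)=\infty$, independent copies will do, by Theorem \ref{Thm_suff}(ii). Also, $J_3=J_4$, and every $4$-sequence is a $3$-sequence. We may therefore assume that $J_5(X)<\infty$ and $k\in\{2,4\}$. Since $J_k(X)=\infty$, the variable $X$ is unbounded above, and so $\rho<1$.

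For each $\lambda>0$ we shall construct a $k$-sequence with the following property. With positive probability there are infinitely many $m$ such that, for some $j\geq d$,
\begin{equation}\label{bad}
 U_{2^m}>\lambda2^m\mu_j\qquad\text{and}\qquad V_{2^m}\leq2^{d+2}\,2^m\mu_j.
\end{equation}
This is enough. Indeed, for $r\in\NN$ and $\lambda=2^{d+2}(r+1)$ it gives $\sup_n(U_n-rV_n)=\infty$ with positive probability. Lemma \ref{Lem_glue}, with $g_r(x)=x^+-rx^-$, then provides one $k$-sequence for which this holds almost surely for all $r$.

\emph{The common framework.} Let $Y$ have the conditional law of $-X$ given $X<0$, and let $Z$ have that of $X$ given $X\geq0$. Choose a nonincreasing $\phi:(0,1)\to(0,\infty)$ that maps the uniform distribution to the law of $Y$. For $j>d$ put $u_j:=2^{d-j}\leq1/2$. Then
\begin{equation}\label{phi}
 \EE(\min(Y/b_j,1))=2^{-j}/\rho<u_j,\qquad\int_{u_j}^1\phi(y)\,\dd y\leq u_jb_j.
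\end{equation}
The second inequality follows from the first, because $\PP(Y>b_j)<u_j$ forces $\phi\leq b_j$ on $[u_j,1)$.

Let $(Z_l)_{l\in\NN}$ be independent copies of $Z$. Suppose that $(\theta_l)_{l\in\NN}$ satisfies the following conditions:
\begin{enumerate}[(a)]
\item it is a $k$-sequence of variables uniformly distributed on $(0,1)$;
\item any vector formed by $k-1$ of its terms is independent of the whole sequence $(Z_l)$.
\end{enumerate}
Take independent variables $\sigma_l\in\{0,1\}$ with $\PP(\sigma_l=1)=\rho$, independent of everything else, and put
\[
 Y_l:=\phi(\theta_l),\qquad X_l:=(1-\sigma_l)Z_l-\sigma_lY_l.
\]
Given $(\sigma_l)$, any $k$ of the $X_l$ are independent: use (a) if all the corresponding $\sigma_l$ equal $1$, and (a) and (b) otherwise. The conditional law of $X_l$ depends only on $\sigma_l$. Hence $(X_l)$ is a $k$-sequence for $X$, and $V_n\leq Y_1+\cdots+Y_n$. It remains to choose $(\theta_l)$ so that it tends to avoid $(0,u_j)$ when some $Z_l$ is large.

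\emph{The case $k=2$.} By Lemma \ref{Lem_scale}, the sum of $2^{j-m}$ over the pairs $(j,m)$ with
\begin{equation}\label{pairs}
 d<j\leq m,\qquad2^m\PP(X>\lambda2^m\mu_j)>2^{j-m}
\end{equation}
is infinite. For each $m$ keep only the pair with the largest $j$. Then, for each $j$, keep only the remaining pair with the smallest $m$. Each step loses at most a factor $2$. We obtain a set $\cJ$ and distinct integers $m_j$, $j\in\cJ$, such that each $(j,m_j)$ satisfies \eqref{pairs} and $\sum_{j\in\cJ}2^{j-m_j}=\infty$.

We use the standard random affine map over the two-element field $\FF_2$. Let the infinite matrix $\mathbf L$ and the infinite column $\mathbf a$ have independent uniform entries in $\FF_2$. Let $e(l)$ be the column of binary digits of $l-1$, starting with the least significant one, and let $\theta_l$ be the number whose digits after the binary point are $\mathbf a+\mathbf Le(l)$. Each $\theta_l$ is uniform and independent of $\mathbf L$. For $l\ne l'$ the column $\mathbf L(e(l)-e(l'))$ is uniform. Hence (a) holds.

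For $j\in\cJ$ put $s:=j-d$, and consider the upper left $s\times m_j$ corner of $\mathbf L$. By a fixed rule, choose an $(s-1)$-dimensional subspace of $\FF_2^{m_j}$ that contains the first $s-1$ rows of this corner. Let $R_j$ be the event that its last row lies in this subspace too. The event $R_j$ is determined by the first $s$ rows of $\mathbf L$, and its conditional probability given the first $s-1$ rows is constant. Thus the events $R_j$ are independent, with
\[
 \PP(R_j)=2^{j-m_j-d-1},
\]
and almost surely infinitely many of them occur.

The events $\{Z_l>\lambda2^{m_j}\mu_j\text{ for some }l\in(2^{m_j-1},2^{m_j}]\}$, $j\in\cJ$, are independent as well. By \eqref{pairs}, the $j$th one has probability at least
\[
 1-\exp(-2^{j-m_j-1})\geq2^{j-m_j-2}\geq\PP(R_j).
\]
Using independent coins, shrink them to independent events $R_j'$ with $\PP(R_j')=\PP(R_j)$. The sequences $(\bone_{R_j})_{j\in\cJ}$ and $(\bone_{R_j'})_{j\in\cJ}$ have the same law. So we may first generate $(Z_l)$ and the coins, and then draw $\mathbf L$ from its conditional law given that the former sequence equals the observed value of the latter. The law of $\mathbf L$ is unchanged, and now $R_j=R_j'$ almost surely. Let $\cG$ be the $\sigma$-algebra generated by $\mathbf L$, $(Z_l)$ and the coins, and take $\mathbf a$ independent of $\cG$. Then each $\theta_l$ is independent of $\cG$, so (b) holds.

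Condition on $\cG$, suppose that $R_j$ occurs, and write $m=m_j$. The corner has rank less than $s$. With probability at least $1/2$, the first $s$ entries of $\mathbf a$ form a vector outside its column space, and then $\theta_l\geq2^{-s}=u_j$ for all $l\leq2^m$. By \eqref{phi} and Markov's inequality, with probability at least $3/4$,
\[
 \sum_{l\leq2^m}Y_l\bone_{\{\theta_l\geq u_j\}}\leq4\cdot2^mu_jb_j=2^{d+2}\,2^m\mu_j.
\]
Independently of this, with probability $1-\rho$ we have $\sigma_l=0$ at the first $l\in(2^{m-1},2^m]$ with $Z_l>\lambda2^m\mu_j$. So on $R_j$ the conditional probability of \eqref{bad} is at least $(1-\rho)/4$. By the conditional reverse Fatou lemma, \eqref{bad} holds for infinitely many $m$ with probability at least $(1-\rho)/4$.

\emph{The case $k=4$.} From now on $\delta_{j,i}$ stands for $\delta_{j,i}^\lambda$. We proceed in four steps.

\emph{Step 1: the scales to be used.} Let $c$ and $K_0$ be the constants of Lemma \ref{Lem_gap}, and put
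\[
 K_i:=2^{i+d}-\tfrac12,\qquad\pi_i:=c/K_i\quad(i\in\NN),\qquad C_0:=\frac{2^d}{c(1-\rho)}.
\]
Fix $i_0\in\NN$ so large that $K_{i_0}\geq K_0$ and
\begin{equation}\label{i0}
 \sum_{i\geq i_0}2(i+d+1)C_02^{-i}\leq\tfrac12.
\end{equation}
Call a pair $(j,i)$ admissible if $j>d$, $i\geq i_0$ and $\delta_{j,i}\leq8^{-i}$. We claim that
\begin{equation}\label{adm}
 \sum_{(j,i)\text{ admissible}}\delta_{j,i}=\infty.
\end{equation}
By Lemma \ref{Lem_scale}, $\sum_j\delta_{j,0}<\infty$ and $J_4^\lambda(X)=\infty$. For large $j$ we have $0<\delta_{j,0}<1$; put $L_j:=\lfloor\log_8(1/\delta_{j,0})\rfloor$. As $\delta_{j,i}$ is nonincreasing in $i$, the pairs with $i_0\leq i\leq L_j$ are admissible, and
\[
 \sum_{i\geq0}\min(2^{-i},\delta_{j,i})\leq\sum_{i<3(L_j+1)}\delta_{j,i}+2\cdot8^{-L_j-1}
 \leq3\sum_{i_0\leq i\leq L_j}\delta_{j,i}+(3i_0+2)\delta_{j,0}.
\]
Summing over $j$ proves \eqref{adm}.

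\emph{Step 2: random windows.} For $m\in\NN$, let $T_m$ be the least $i$ such that $(m-i,i)$ is admissible and
\[
 \max_{2^{m-1}<l\leq2^m}Z_l>\lambda2^ib_{m-i}.
\]
Put $T_m:=\infty$ if there is no such $i$. If $(j,i)$ is admissible and $m=i+j$, then
\begin{equation}\label{T}
\begin{split}
 \PP(T_m=i)&\leq\frac{2^{i-1}\delta_{j,i}}{1-\rho}\leq C_02^{-i}\pi_i,\\
 \PP(T_m\leq i)&\geq1-\exp(-2^{i-1}\delta_{j,i})\geq2^{i-2}\delta_{j,i}.
\end{split}
\end{equation}
In particular, $\sum_{i\in\NN}\PP(T_m=i)/\pi_i\leq1$ by \eqref{i0}. Randomizing on $\{T_m=\infty\}$, independently for different $m$, we can therefore define $A_m\in\NN\cup\{\infty\}$ such that
\[
 A_m=T_m\quad\text{on }\{T_m<\infty\},\qquad\PP(A_m=i)=\PP(T_m=i)/\pi_i\leq C_02^{-i},\quad i\in\NN.
\]
The pairs $(T_m,A_m)$ are independent. Given the whole sequence $(A_m)$, the events $\{T_m<\infty\}$ are independent, and the $m$th one has probability $\pi_{A_m}$ when $A_m<\infty$.

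If $A_m=i<\infty$, attach to $m$ the window
\[
 W_m:=\{l\in\NN:2^{m-i-d-1}<l\leq2^m\}.
\]
It is a union of $i+d+1$ consecutive dyadic blocks. We say that such an $m$ is retained if there is no $m'\ne m$ with $A_m\leq A_{m'}<\infty$ and $W_{m'}\cap W_m\ne\emptyset$. The retained windows are disjoint and are determined by $(A_m)$. For $i'\geq i$, there are at most $2(i'+d+1)$ values of $m'$ for which a window with $A_{m'}=i'$ would meet $W_m$. By \eqref{i0},
\begin{equation}\label{retained}
 \PP(m\text{ is retained}\mid T_m,A_m)\geq\tfrac12\qquad\text{on }\{A_m<\infty\}.
\end{equation}

\emph{Step 3: the sequence $(\theta_l)$.} Let $m$ be retained, $i=A_m$ and $j=m-i$. Then $|W_m|u_j=K_i$, so Lemma \ref{Lem_gap} applies with $n=|W_m|$ and $u=u_j$. It gives two laws $Q$ and $Q'$. Let $\cG$ be generated by $(Z_l)$ and $(A_m)$. Given $\cG$, draw $(\theta_l)_{l\in W_m}$ from $Q$ if $T_m<\infty$, and from $Q'$ if $T_m=\infty$. Do this independently for all retained $m$, and let all other $\theta_l$ be independent and uniform.

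Given $\cG$, any three of the $\theta_l$ are independent and uniform, which proves (b). Given only $(A_m)$, the retained windows and the remaining terms are still independent, and the window $W_m$ has the law $\pi_iQ+(1-\pi_i)Q'$. Under this law any four coordinates are independent and uniform, which proves (a).

\emph{Step 4: proof of \eqref{bad}.} Let $\eta_m:=2^{-T_m}=\frac12\sum_{i\in\NN}2^{-i}\bone_{\{T_m\leq i\}}$. By \eqref{adm} and \eqref{T}, $\sum_m\EE(\eta_m)=\infty$. By \eqref{retained} and Lemma \ref{Lem_BC}, with probability at least $1/2$,
\begin{equation}\label{div}
 \sum_{m\text{ retained}}2^{-T_m}=\infty.
\end{equation}
Condition on $\cG$ and suppose that \eqref{div} holds. For retained $m$ with $T_m=i<\infty$, put $j=m-i$. Let $H_m$ be the event that $\sum_{l\in W_m}Y_l\leq4K_ib_j$, and that $\sigma_l=0$ at the first $l\in(2^{m-1},2^m]$ with $Z_l>\lambda2^ib_j$.

If the $\theta_l$, $l\in W_m$, were uniform on $(u_j,1)$, then $\sum_{l\in W_m}Y_l$ would have mean at most $2K_ib_j$, by \eqref{phi}. Lemma \ref{Lem_gap}(iii) and Markov's inequality thus show that $H_m$ has probability at least $(1-\rho)\pi_i/2$. The events $H_m$ are independent, and their probabilities have an infinite sum by \eqref{div}.

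The event $\{\sum_{l\leq2^{j-d-1}}Y_l<b_j\}$ involves no index in $W_m$, so it is independent of $H_m$. By \eqref{phi}, its probability is at least $1-2^{j-d-1}u_j=1/2$. By Lemma \ref{Lem_BC}, with conditional probability at least $1/2$, this event and $H_m$ occur together for infinitely many $m$. For such $m$,
\[
 U_{2^m}>\lambda2^ib_j,\qquad V_{2^m}\leq(4K_i+1)b_j\leq2^{d+2}\,2^ib_j.
\]
Since $2^ib_j=2^m\mu_j$, this is \eqref{bad}.
\proofend

\begin{Cor}\label{Cor_neg}
Let $X$ be any real random variable, and let $k\geq2$.
\begin{enumerate}[(i)]
\item $X$ is $k$-negative if and only if $\limsup_{n\to\infty}S_n/n<0$ almost surely for every $k$-sequence for $X$.
\item If $X$ is neither centred nor $k$-negative, then $\sup_nS_n=\infty$ almost surely for some $k$-sequence for $X$.
\item If $X$ is neither centred nor $5$-negative, then $\sup_nS_n=\infty$ almost surely for every $2$-sequence for $X$.
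\end{enumerate}
\end{Cor}

\noindent{\bf Proof.}
If $\EE(X^-)=\infty$, apply Theorems \ref{Thm_suff} and \ref{Thm_nec}. Otherwise Etemadi's theorem gives $S_n/n\to\EE(X)\in(-\infty,\infty]$ almost surely for every $2$-sequence.
\proofend

\section{Strong law of large numbers for deviation means}\label{sec_SLLN}

We can now answer the question of the introduction. Nothing is assumed about moments or smoothness.

\begin{Thm}\label{Thm_main}
Let $D$ be a deviation, let $\xi$ be a random variable with values in $I$, and let $k\geq2$. For a $k$-sequence $(\xi_n)_{n\in\NN}$ for $\xi$, write $M_n:=\mathscr{M}_n^D(\xi_1,\ldots,\xi_n)$.
\begin{enumerate}[(i)]
\item For every $k$-sequence, almost surely
\[
 \Mlo_k^D(\xi)\leq\liminf_{n\to\infty}M_n\leq\Mlo_5^D(\xi)
 \leq\Mup_5^D(\xi)\leq\limsup_{n\to\infty}M_n\leq\Mup_k^D(\xi).
\]
In particular, all $5$-sequences, the independent one among them, have the lower limit $\Mlo_5^D(\xi)$ and the upper limit $\Mup_5^D(\xi)$.
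\item There is a $k$-sequence for which, almost surely,
\[
 \liminf_{n\to\infty}M_n=\Mlo_k^D(\xi)\qquad\text{and}\qquad\limsup_{n\to\infty}M_n=\Mup_k^D(\xi).
\]
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
As in \cite{Hub,BarPal}, we use that $M_n-t$ and $\sum_{l=1}^nD(\xi_l,t)$ have the same sign for every $t\in I$. By strict monotonicity, $D(\xi,t)$ is centred for at most one $t$. Let $I_0$ be a countable dense subset of $I$ that omits this value.

(i). If $D(\xi,t)$ is $k$-negative, then almost surely $M_n<t$ for all large $n$, by Corollary \ref{Cor_neg}(i). Together with $M_n\leq\sup I$, this gives $\limsup_nM_n\leq\Mup_k^D(\xi)$. If $t\in I_0$ and $t<\Mup_5^D(\xi)$, then almost surely $M_n>t$ infinitely often, by Corollary \ref{Cor_neg}(iii). Together with $M_n\geq\inf I$, this gives $\limsup_nM_n\geq\Mup_5^D(\xi)$. The bounds on the lower limit follow in the same way from $-D(\xi,t)$. Applying these four bounds to independent copies, with $k=5$, we get the middle inequality.

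(ii). Let $g$ be a Borel function. Every $k$-sequence $(X_l)$ for $g(\xi)$ can be realized as $(g(\xi_l))$ with a $k$-sequence $(\xi_l)$ for $\xi$. To see this, given $(X_l)$, draw the $\xi_l$ independently from the conditional laws of $\xi$ given $g(\xi)=X_l$.

Consider the functions $D(\cdot,t)$ with $t\in I_0$, $t<\Mup_k^D(\xi)$, and $-D(\cdot,t)$ with $t\in I_0$, $t>\Mlo_k^D(\xi)$. By the preceding observation and Corollary \ref{Cor_neg}(ii), this countable family satisfies the hypothesis of Lemma \ref{Lem_glue}. For the resulting $k$-sequence, almost surely $M_n>t$ infinitely often for each $t$ of the first kind, and $M_n<t$ infinitely often for each $t$ of the second kind. With (i), this proves the assertion.
\proofend

The following consequences can be read off directly.

\begin{Cor}
In the setting of Theorem \ref{Thm_main}, let $t_0\in[\inf I,\sup I]$.
\begin{enumerate}[(i)]
\item $M_n\to t_0$ almost surely for every $k$-sequence if and only if $\Mlo_k^D(\xi)=\Mup_k^D(\xi)=t_0$.
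\item If $M_n$ converges with positive probability for one $2$-sequence, then $\Mlo_5^D(\xi)=\Mup_5^D(\xi)$. The limit equals this constant almost surely on the event of convergence, and the means of every $5$-sequence converge to it almost surely.
\end{enumerate}
\end{Cor}

\begin{Rem}\label{Rem_mono}
(i). By Corollary \ref{Cor_neg}(i) and the observation in the last proof, if $D(\xi,t)$ is $k$-negative, then $D(\xi,t')$ is $k'$-negative for all $t'\geq t$ in $I$ and all $k'\geq k$.

(ii). Suppose that $\EE(D(\xi,t))$ exists in $[-\infty,\infty]$ for all $t\in I$. By monotonicity, this holds as soon as $D(\xi,t)$ is integrable for one $t$. Etemadi's theorem and Corollary \ref{Cor_neg}(i) show that all upper and lower deviation means then equal $\inf\{t\in I:\EE(D(\xi,t))<0\}$. This recovers Theorem \ref{Thm_BP}. The order of independence can therefore matter only if some of these expectations are undefined.
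\proofend
\end{Rem}

\section{Examples}\label{sec_ex}

We first evaluate the tests for a classical mean, and then give a mean whose upper deviation means take three different finite values.

\begin{Ex}[A Gini mean]\label{Ex_Gini}
Let $I=(0,\infty)$ and $D(x,t)=x-t^2/x$. Then
\[
 M_n=\sqrt{\frac{\xi_1+\cdots+\xi_n}{\xi_1^{-1}+\cdots+\xi_n^{-1}}}
\]
is the geometric mean of the arithmetic and harmonic means. It is the Bajraktarevi\'c mean with $p(x)=1/x$ and $f(x)=x^2$. The variable $X:=\xi-1/\xi$ can have any law on $\RR$; suppose that $\EE(X^-)=\infty$. Both $\xi-X^+$ and $1/\xi-X^-$ lie in $[0,1]$, so $M_n^2=(U_n+O(n))/(V_n+O(n))$. Hence $M_n\to0$ almost surely for every $k$-sequence if $J_k(X)<\infty$. Otherwise $\limsup_nM_n=\infty$ almost surely for some $k$-sequence.

(i). \emph{Power tails.} Let $0<\alpha<1$, $\beta>0$ and
\[
 \PP(X<-x)\asymp x^{-\alpha},\qquad\PP(X>x)\asymp x^{-\alpha}(\ln x)^{-\beta}\qquad\text{as }x\to\infty.
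\]
Then $\psi(x)\asymp x^{-\alpha}$, $b_j\asymp2^{j/\alpha}$ and $\delta_{j,i}\asymp2^{-\alpha i}(i+j)^{-\beta}$, uniformly in $i$. For $k\geq3$, we find that $J_k(X)<\infty$ if and only if $\beta>1$. The terms of $J_2(X)$ with $i+j=m$ have a sum of order $m^{-\beta/(2-\alpha)}$. So the strong law holds for all pairwise independent samples if and only if $\beta>2-\alpha$.

(ii). \emph{Logarithmic tails.} Let $h(y)=y^{-\beta}(\ln y)^{-\gamma}$ with $\beta>0$, $\gamma\in\RR$, and let
\[
 \PP(X<-x)\asymp\frac1{\ln x},\qquad\PP(X>x)\asymp\frac{h(\ln\ln x)}{\ln x}\qquad\text{as }x\to\infty.
\]
Then $\psi(x)\asymp1/\ln x$, $\ln b_j\asymp2^j$, and $\delta_{j,i}\asymp h(j)$ uniformly in $i\leq2^j$. The terms with $i>2^j$ do not affect convergence. Hence $J_2(X)$, $J_4(X)$ and $J_5(X)$ converge together with
\[
 \sum_j\sqrt{h(j)},\qquad\sum_jh(j)\ln\frac1{h(j)},\qquad\sum_jh(j),
\]
respectively.

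(iii). \emph{Almost integrable tails.} Let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\Phi(x)/x\to0$ as $x\to\infty$. Take integers $3\leq n_3<n_4<\cdots$. For $r\geq3$ put $x_r:=2^{n_r}r!$, $h_r:=1/(r\ln^2r)$ and
\[
 \PP(X=-x_r):=2^{-n_r},\qquad\PP(X=x_r):=h_r2^{-n_r},
\]
with the remaining mass at $0$. Then $\EE(X^+)=\EE(X^-)=\infty$. If $n_r$ grows fast enough, then
\[
 \EE(\Phi(|X|))\leq\Phi(0)+2\sum_rr!\,\Phi(x_r)/x_r<\infty.
\]
Since $\EE(\min(X^-,x_r))\geq r!$, the integral in \eqref{Erickson} is at most $\sum_rh_r$. Thus $J_5(X)<\infty$.

On the other hand, $\EE(\min(X^-,x))\leq2(r-1)!+2^{1-n_r}x$ for all $x>0$. For large $r$ and $j=n_r-2$, this and \eqref{mu} give $b_j\leq x_r/r$. Therefore $\min(2^{-i},\delta_{j,i})\geq h_r/4$ whenever $2^i<r$. As $\sum_rh_r\ln r=\infty$, we get $J_4(X)=\infty$.

So the means of every $5$-sequence tend to $0$, while those of a suitable $4$-sequence are almost surely unbounded. The same $4$-sequence violates the conclusion of Theorem \ref{Thm_KE}. Choosing between it and an independent sequence by a fair coin gives a $4$-sequence for which $M_n\to0$ has probability exactly $1/2$.
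\proofend
\end{Ex}

\begin{Ex}\label{Ex_three}
Let $I=\RR$ and $D(x,t)=p(x)(x-t)$, where $p(x):=\exp(1/(x-\lfloor x\rfloor))$ for noninteger $x$ and $p(x):=1$ for integer $x$. Then
\[
 M_n=\frac{\sum_{l=1}^np(\xi_l)\xi_l}{\sum_{l=1}^np(\xi_l)}.
\]
Put $h_0(y):=1$, $h_1(y):=1/(y\ln^2y)$ and $h_2(y):=y^{-2}$. Let $\xi$ take values in $(0,3)$ and satisfy
\[
 \PP(a<\xi<a+u)\asymp u\,h_a(\ln(1/u))\qquad\text{as }u\downarrow0,\quad a\in\{0,1,2\}.
\]
For noninteger $t>0$ we have $\PP(D(\xi,t)<-x)\asymp1/\ln x$. The upper tail of $D(\xi,t)$ is as in Example \ref{Ex_Gini}(ii), with $h=h_1$ if $0<t<1$ and $h=h_2$ if $1<t<2$. For $t>2$ the variable $D(\xi,t)$ is bounded above, and for $t\leq0$ it is positive. By that example and Remark \ref{Rem_mono}(i), all lower deviation means equal $0$, and
\[
 \Mup_5^D(\xi)=0,\qquad\Mup_4^D(\xi)=\Mup_3^D(\xi)=1,\qquad\Mup_2^D(\xi)=2.
\]
By Theorem \ref{Thm_main}, each of these values is the almost sure upper limit for a sequence with the corresponding order of independence.
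\proofend
\end{Ex}

\appendix

\section{Appendix: Auxiliary results}

The first lemma is a form of the truncation estimate behind Feller's strong law; compare \cite{Fel,Kru}. The second is a variant of the Borel--Cantelli lemma for pairwise independent events.

\begin{Lem}\label{Lem_trunc}
Let $(X_n)_{n\in\NN}$ be a $2$-sequence for $X$. Let $c_j>0$, $j\geq j_0$, be such that $2^{-j}c_j$ is nondecreasing and unbounded, and $\sum_j2^j\PP(X>c_j)<\infty$. Then for every $\vare>0$ there is a $j_1\geq j_0$ such that
\[
 \sum_{j\geq j_1}\sum_{i\geq0}\PP\bigg(\sum_{l\leq2^{i+j+1}}\min(X_l^+,c_j)>\vare2^ic_j\bigg)<\infty.
\]
\end{Lem}

\noindent{\bf Proof.}
Put $a_j:=2^j\PP(X>c_j)$, $e_j:=2^j\EE(\min(X^+/c_j,1))$ and $v_j:=2^j\EE(\min(X^+/c_j,1)^2)$. For $j\geq h\geq j_0$ and $q\in\{1,2\}$,
\[
 \min(X^+,c_j)^q\leq c_h^q+\sum_{r=h}^{j-1}c_{r+1}^q\bone_{\{X>c_r\}}.
\]
Since $c_r/c_j\leq2^{r-j}$ for $r\leq j$, it follows that
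\[
 e_j\leq\frac{2^jc_h}{c_j}+2\sum_{r\geq h}a_r,\qquad v_j\leq4^h2^{-j}+4\sum_{r=h}^{j-1}2^{r-j}a_r.
\]
Hence $e_j\to0$ and $\sum_jv_j<\infty$. Choose $j_1$ with $e_j\leq\vare/4$ for $j\geq j_1$. For such $j$, Chebyshev's inequality bounds the probability in question by $8\vare^{-2}2^{-i}v_j$.
\proofend

\begin{Lem}\label{Lem_BC}
Let $0\leq\eta_n'\leq\eta_n\leq1$ be random variables, where the $\eta_n$ are pairwise independent and $\sum_n\EE(\eta_n)=\infty$. If $\EE(\eta_n')\geq\gamma\EE(\eta_n)$ for all $n$, then $\PP(\sum_n\eta_n'=\infty)\geq\gamma$.
\end{Lem}

\noindent{\bf Proof.}
Let $s_N:=\sum_{n\leq N}\EE(\eta_n)$. The variance of $\sum_{n\leq N}\eta_n$ is at most $s_N$, so $s_N^{-1}\sum_{n\leq N}\eta_n\to1$ almost surely along a subsequence. Along it, the nonnegative variables $s_N^{-1}\sum_{n\leq N}(\eta_n-\eta_n')$ tend to $1$ almost surely on $\{\sum_n\eta_n'<\infty\}$. Their means are at most $1-\gamma$, and Fatou's lemma applies.
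\proofend

\begin{Lem}\label{Lem_glue}
Let $\xi$ be a random variable and $(g_r)$ a countable family of Borel functions. Suppose that for each $r$ some $k$-sequence for $\xi$ satisfies $\sup_n\sum_{l\leq n}g_r(\xi_l)=\infty$ with positive probability. Then there is a $k$-sequence for $\xi$ that satisfies this almost surely for all $r$.
\end{Lem}

\noindent{\bf Proof.}
Denote the positive probabilities by $2\gamma_r$. Let $r(1),r(2),\ldots$ list every index infinitely often. We build the sequence from independent finite blocks; such a concatenation of $k$-wise independent blocks is $k$-wise independent.

Suppose that $q-1$ blocks, of total length $n$, have been chosen. Take $a_q>0$ with $\PP(\sum_{l\leq n}g_{r(q)}(\xi_l)<-a_q)\leq2^{-q}$. As the $q$th block, append an independent copy of an initial segment of the sequence belonging to $r(q)$. Choose its nonrandom length so large that, with probability at least $\gamma_{r(q)}$, some partial sum of the values of $g_{r(q)}$ within the block exceeds $a_q+q$. By the two Borel--Cantelli lemmas, almost surely, for each $r$, there are infinitely many $q$ such that $\sum_{l\leq N}g_r(\xi_l)>q$ for some $N$.
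\proofend

The last lemma supplies the finite blocks for the case $k=4$. Its reduction to the moments of a count follows \cite[Section 2.2.1]{PatTho}. We call a law on $(0,1)^n$ $k$-uniform if any $k$ coordinates are independent and uniform under it.

\begin{Lem}\label{Lem_gap}
There are absolute constants $c\in(0,1)$ and $K_0\geq2$ with the following property. Let $n\in\NN$ and $u\in(0,1/2]$ be such that $K:=nu\geq K_0$ and $2K\in\NN$. Then there are probability measures $Q$ and $Q'$ on $(0,1)^n$ such that
\begin{enumerate}[(i)]
\item $Q$ and $Q'$ are $3$-uniform;
\item $\frac cKQ+(1-\frac cK)Q'$ is $4$-uniform;
\item $Q$ dominates $\frac cK$ times the uniform distribution on $(u,1)^n$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
For a law $\nu$ on $\{0,\ldots,n\}$, define a law $\widehat\nu$ on $(0,1)^n$ as follows. Draw $N$ from $\nu$ and select $N$ coordinates uniformly at random. Fill the selected coordinates with uniform variables on $(0,u)$ and the others with uniform variables on $(u,1)$, all independently. The map $\nu\mapsto\widehat\nu$ is affine, and it sends the binomial law $\beta$ with parameters $n$ and $u$ to the uniform distribution on $(0,1)^n$. Given $N$, the probability of any selection pattern on $k$ fixed coordinates is a polynomial in $N$ of degree at most $k$. So $\widehat\nu$ is $k$-uniform whenever $\nu$ and $\beta$ have the same moments up to order $k$.

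Let $w(x):=(x-K)/\sqrt{K(1-u)}$. By the Berry--Esseen theorem, the law of $w$ under $\beta$ tends to the standard normal law as $K\to\infty$, uniformly in $u\leq1/2$. Thus the matrix $\big(\int_{\{|w|\leq1\}}w^{a+b}\,\dd\beta\big)_{a,b=0}^4$ tends to a positive definite matrix. Inverting it for $K\geq K_0$, we find functions $f_0,\ldots,f_4$ and an absolute constant $C_1\geq1$ such that
\[
 |f_a|\leq C_1,\qquad\int f_aw^b\,\dd\beta=\bone_{\{a=b\}},\qquad0\leq a,b\leq4.
\]
For a finite measure $\kappa$ on $\{0,\ldots,n\}$ and $k\in\{3,4\}$, the signed measure
\[
 \Gamma_k\kappa:=\kappa+\bigg(1-\sum_{a=0}^kf_a\int w^a\,\dd\kappa\bigg)\beta
\]
has the same moments of orders $0,\ldots,k$ as $\beta$. If $|\int w^a\,\dd\kappa|\leq1/(5C_1)$ for $a=0,\ldots,k$, then it is a probability measure, and $\kappa\leq\Gamma_k\kappa\leq\kappa+2\beta$.

Put $c:=1/(65C_1)$, and let $\kappa$ have mass $c/K$ at each of the points $0$ and $2K\leq n$. We have $w(2K)=-w(0)$ and $w(0)^2\leq2K$. So $\int w^a\,\dd\kappa$ vanishes for $a=1,3$ and is at most $4c$ for $a=0,2$. Hence $\nu:=\Gamma_3\kappa$ is a probability measure with $\nu(\{0\})\geq c/K$. Since $\int w^4\,\dd\beta\leq3+2/K\leq4$, we get
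\[
 \int w^4\,\dd\nu\leq8cK+8\leq12K,\qquad\text{and so}\qquad\Big|\int w^a\,\dd\nu\Big|\leq13K,\quad0\leq a\leq4.
\]
Therefore $\Gamma_4(\frac cK\nu)$ is a probability measure that dominates $\frac cK\nu$. Write it as $\frac cK\nu+(1-\frac cK)\nu'$. Then $\nu'$ is a probability measure, and its moments up to order $3$ are those of $\beta$, because this holds for $\nu$ and for the mixture. The laws $Q:=\widehat\nu$ and $Q':=\widehat{\nu'}$ satisfy (i)--(iii).
\proofend

\end{document}
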